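# On the Size of Parametric Markov Chains for Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many states a simple parametric Markov chain (pMC) needs for its reachability probability to equal a given polynomial. Winkler, Junges, Pérez and Katoen left open whether small chains always exist. We construct an acyclic pMC of polynomial size whenever sum-of-squares certificates of constant degree keep the polynomial an inverse-polynomial distance away from 0 and 1. Conversely, a small pMC yields a Merlin–Arthur proof of an upper bound on its polynomial. Together, these results locate a threshold. Convex quadratic polynomials with values in a fixed interval $[a,b]\subset(0,1)$ have pMCs of polynomial size if $(b-a)/(1-a)<2/\pi$. If the ratio exceeds $2/\pi$, some do not, unless the polynomial hierarchy collapses. Under the same assumption, no interval suffices for cubic polynomials. The lower bounds allow cycles, non-determinism and real constants. We also show that proving them unconditionally would give superpolynomial lower bounds for Frege proofs.

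## 1 Introduction

Parametric Markov chains (pMCs) describe stochastic systems whose probabilities are only partly known. In a *simple* pMC, every step either follows a fixed distribution or flips a coin whose bias is one of the parameters $x_1,\dots,x_n$. The probability of reaching a target is then a function of the parameters, called the *solution function*. Much of the theory of parameter synthesis rests on translating between solution functions and polynomials.

Winkler, Junges, Pérez and Katoen [27] give two translations from polynomials to chains. The first, based on a trick of Chonev [4], produces a small chain but rescales the polynomial. It underlies their ETR-completeness results. The second, based on Handelman's theorem, reproduces a univariate polynomial exactly but comes without a size bound. They close by asking whether every polynomial has a small pMC.

The question has an easy negative answer for acyclic chains if the polynomial comes exponentially close to 0 (Remark 6). We therefore consider polynomials of constant degree whose values on $[0,1]^n$ stay in a fixed interval $[a,b]\subset(0,1)$. Each of them has an acyclic pMC, obtained from its Bernstein expansion. That chain keeps a counter for every parameter, so it has exponentially many states.

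This paper shows that small chains are governed by how hard it is to *prove* that the polynomial stays between 0 and 1.

- Sum-of-squares proofs of constant degree can be compiled into acyclic chains of polynomial size, in polynomial time (Section 4).
- Every small chain gives a short, probabilistically checkable proof (Section 5).
- Short propositional proofs in a Frege system can be compiled into small chains too (Section 6).

The first two results meet wherever semidefinite programming is an optimal approximation algorithm. For convex quadratic polynomials they meet at $(b-a)/(1-a)=2/\pi$. For instance, all those with values in $[0.25,0.72]$ have small chains, while some with values in $[0.25,0.73]$ do not, unless the polynomial hierarchy collapses. Table 1 gives an overview.

Our constructions are unconditional. Our superpolynomial lower bounds are conditional, and the third result explains why: an unconditional one would settle a central open problem of proof complexity.

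**Related work.** The starting point is [27] and its journal version [17]. A simple pMC is a finite-state Bernoulli factory in the sense of Keane and O'Brien [18]. Which functions such factories realise is studied by Mossel and Peres [21] and, for several parameters, by Paes Leme and Schneider [23]. These works address existence. We are not aware of earlier thresholds for the number of states.

Fomin, Grigoriev and Koshevoy [7] prove exponential lower bounds for subtraction-free circuits, using a polynomial that nearly vanishes. Hrubeš [16] relates the monotone complexity of tiny perturbations to general circuit size. Our polynomials have neither feature.

Treating a circuit as a proof, checking it by identity testing, and arithmetising Frege proofs are ideas from the work of Grochow and Pitassi [12]; see [1] for inequalities. Those proof systems may subtract and may use the axioms $x_i^2=x_i$. A Markov chain can do neither. Our way of removing the axioms is akin to the random shifts of Saks and Zhou [25]. The floating-point witnesses follow Frederiksen and Miltersen [8]. The constant $2/\pi$ comes from Nesterov's rounding [22] and the matching hardness result of Briët, Regev and Saket [3].

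## 2 Preliminaries

Polynomials are over $x_1,\dots,x_n$ and have rational coefficients unless stated otherwise. We write $|f|\ge n$ for the encoding length of $f$, and $\|f\|$ for the sum of the absolute values of its coefficients. The *values* of $f$ are those it takes on the cube $[0,1]^n$. A *literal* is $x_i$ or $1-x_i$. We abbreviate $u_i=2x_i-1$. Throughout, $d\ge1$ is a fixed constant, and all asymptotic bounds may depend on it.

### 2.1 Parametric Markov models

**Definition 1 (Simple pMC).** A *simple pMC* has finitely many states, one of them initial. Each state is of one of three kinds:

- a *terminal* state, which may be a target;
- a *coin* state, with two outgoing transitions labelled $x_i$ and $1-x_i$;
- a *constant* state, with a fixed real probability distribution over the states.

Its *solution function* is the probability of reaching a target. The pMC *represents* $f$ if this function equals $f$ on $(0,1)^n$.

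We describe acyclic pMCs as randomised programs whose configurations are the states. Reaching a target is called *accepting*. Solution functions of acyclic pMCs are closed under $w\mapsto1-w$. They are also closed under products, for which the numbers of states add up.

**Remark 2 (Non-determinism).** Suppose the maximal or minimal reachability probability of a simple parametric Markov decision process (pMDP) [27] equals $f$ on $(0,1)^n$. One of the finitely many memoryless deterministic schedulers attains $f$ on a set of positive measure. Its solution function is rational, so it equals $f$ on all of $(0,1)^n$. Hence all our lower bounds also hold for pMDPs.

### 2.2 Sums of squares

**Definition 3 (Certificate).** A *degree-$d$ certificate* for $g$ is an identity $g=\sum_j w_jp_j^2$. Here each $w_j$ is a possibly empty product of literals, each $p_j$ is a real polynomial, and every summand has degree at most $d$.

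We also use Grothendieck's inequality. If $|s^{\top}Bt|\le1$ for all sign vectors $s,t$, then $|\sum_{i,j}B_{ij}\langle\alpha_i,\beta_j\rangle|\le K_G$ for all vectors $\alpha_i,\beta_j$ of length at most 1. The best such constant satisfies $K_G<1.783$ [20].

## 3 Problem landscape

**Definition 4 (Small chains).** A class of polynomials *has small chains* if every member $f$ is represented by a simple pMC with $\mathrm{poly}(|f|)$ states. It has them *effectively* if an acyclic such pMC, with $\mathrm{poly}(n)$ states and rational constants, can be computed from $f$ in polynomial time.

Our upper bounds give the stronger property, and our lower bounds exclude the weaker one. The main result follows from Theorems 14 and 15 below.

**Theorem 5.** *Fix rationals $0<a<b<1$ and consider the convex quadratic polynomials with values in $[a,b]$.*

1. *If $\frac{b-a}{1-a}<\frac2\pi$, this class has small chains effectively.*
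2. *Otherwise it does not have small chains, unless the polynomial hierarchy collapses.*

| Polynomials | Values | Small chains, effectively [Thm. 14] | No small chains [Thm. 15] |
|---|---|---|---|
| convex quadratic | $[a,b]$ | $\frac{b-a}{1-a}<\frac2\pi$ | $\frac{b-a}{1-a}>\frac2\pi$ |
| centred bilinear | $[\frac12-\rho,\frac12+\rho]$ | $\rho<\frac1{2K_G}$ | $\rho>\frac1{2K_G}$ (UGC) |
| quadratic | as listed | $[0.41,0.59]$ | $[0.25,0.75]$ |
| cubic | $[a,b]$ | none | all $a<b$ |

**Table 1.** The landscape for exact representation. The last column assumes that the polynomial hierarchy does not collapse. UGC marks the additional use of the Unique Games Conjecture. *Centred bilinear* means $\frac12+\sum_{i\in I,\,j\notin I}A_{ij}u_iu_j$ for some set $I$.

**Remark 6 (The margin).** Take an acyclic pMC for $(x-\frac12)^2+\varepsilon$ with at most $m$ states, where $m$ is even. Pad it to flip the coin exactly $m$ times. Its acceptance probability given $m/2$ heads is the middle Bernstein coefficient, which is $\varepsilon-\frac1{4(m-1)}$. Hence $m>1/(4\varepsilon)$.

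## 4 Constructing small pMCs

This section is devoted to the following theorem and its consequences. From now on, $1/\varepsilon\ge2$ is an integer.

**Theorem 7.** *Suppose $f-\varepsilon$ and $1-\varepsilon-f$ have degree-$d$ certificates. Then $f$ is represented by an acyclic simple pMC with rational constants and $\mathrm{poly}(n,1/\varepsilon)$ states. It can be computed from $f$ and $\varepsilon$ in time $\mathrm{poly}(|f|,1/\varepsilon)$.*

### 4.1 From certificates to chains

**Definition 8 (Estimator).** An *estimator* for $g$ is an acyclic simple pMC with rational constants whose terminal states carry rational outputs, such that the expected output is $g$. We write $g\succeq0$ *at cost $s$* if $g$ has an estimator with at most $s$ states and all outputs in $[0,s]$. We write $g\succeq h$ for $g-h\succeq0$.

Three rules are used without mention.

- A sum of $k$ inequalities of cost $s$ has cost $ks+1$. Choose a summand uniformly and multiply its output by $k$.
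- Multiplying by a rational $c\ge0$ increases the cost by a factor of at most $\max(1,c)$.
- Multiplying by the solution function of an acyclic pMC with rational constants and $t$ states adds at most $t$. Run that pMC first, and output 0 unless it accepts.

The first part of the next lemma is a form of Chonev's trick. The second shows that a chain can square a polynomial with a single counter, however many parameters occur in it.

**Lemma 9.** *Let $p\ne0$ have $t$ terms and degree at most $d$, and put $L=\|p\|$.*

1. *$p$ has an estimator with $O(t)$ states and outputs $\pm L$. Hence $\eta+p\succeq0$ at cost $O(t+\eta)$ for every rational $\eta\ge L$.*
2. *For every integer $m\ge2$, we have $p^2+\frac{L^2}{m-1}\succeq0$ at cost $O(m^2t+L^2)$.*

*Proof.* (1) Select a term with coefficient $c$ with probability $|c|/L$. Flip one coin for each variable in it, counted with multiplicity. If all show heads, output $\operatorname{sign}(c)L$. Otherwise output $L$ or $-L$ with equal probability.

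(2) Run this estimator $m$ times, counting the positive outputs, and let $Z$ be the average output. Then $\mathbb E[Z^2]=p^2+(L^2-p^2)/m$. Output $\frac m{m-1}Z^2$. ∎

Estimators may have outputs above 1. We remove this scaling by racing two of them, as in the Bernoulli race of [6]. Here the probability that a round ends the race does not depend on the parameters, so the race can be cut off without error.

**Lemma 10.** *If $f\succeq0$ and $1-\varepsilon-f\succeq0$ at integer cost $s$, then $f$ is represented by an acyclic simple pMC with $O(s^2\log(1/\varepsilon))$ states.*

*Proof.* A round selects one of the two estimators uniformly and runs it. On output $R$, it stops with probability $R/s$. When it stops, it accepts if and only if it selected the estimator for $f$.

A round thus accepts with probability $f/(2s)$ and stops with probability $q=(1-\varepsilon)/(2s)$. Run at most $T$ rounds, where $T=O(s\log(1/\varepsilon))$ is such that $(1-q)^T\le\varepsilon$, and reject if none stops. The acceptance probability is $cf$ for the constant
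$$c=\frac{1-(1-q)^T}{1-\varepsilon}\ge1 .$$
Prepend a state that continues with probability $1/c$ and otherwise rejects. ∎

Certificates on the cube automatically have small coefficients. This follows from a standard comparison of norms, proved in Appendix A.1.

**Lemma 11.** *For every product $w$ of at most $d$ literals and every real polynomial $p$ of degree at most $d$, we have $\|p\|^2\le O(n^d)\int_{[0,1]^n}wp^2$.*

*Proof of Theorem 7.* Let $g$ be $f-\varepsilon$ or $1-\varepsilon-f$, and put $\eta=\varepsilon/2$. By Lemma 10, it suffices to show $g+\eta\succeq0$ at polynomial cost.

Write $g=\sum_{j=1}^kw_jp_j^2$. There are $\mathrm{poly}(n)$ products $w$. Diagonalising the Gram matrix of the squares attached to each, we may assume $k=\mathrm{poly}(n)$. Since $g\le1$ on the cube, Lemma 11 gives $\sum_j\|p_j\|^2=O(n^d)$.

Round the $p_j$ to rational polynomials $\tilde p_j$ such that $r=g-\sum_jw_j\tilde p_j^2$ satisfies $\|r\|\le\eta/2$. Put $\beta_j=\|\tilde p_j\|^2/(m-1)$, with $m=\mathrm{poly}(n,1/\eta)$ so large that $2^d\sum_j\beta_j\le\eta/2$. Then
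$$g+\eta=\sum_jw_j\big(\tilde p_j^2+\beta_j\big)+\Big(\eta+r-\sum_j\beta_jw_j\Big).$$
Lemma 9(2) handles the first sum. As $\|w_j\|\le2^d$, Lemma 9(1) handles the last bracket. The rounding error is therefore compensated exactly.

It remains to compute the $\tilde p_j$. The quantity $\|r\|$ is a convex function of the Gram matrices, which range over positive semidefinite matrices of polynomially bounded trace. The ellipsoid method [13] minimises it to the required accuracy, and an approximate factorisation yields the $\tilde p_j$. ∎

**Example 12.** Let $H$ be an orthogonal $N\times N$ matrix with entries $\pm1/\sqrt N$, where $N$ is a power of 4. Split $2N$ parameters into blocks $u,v$ and put $f=\frac12+\frac1{4N}u^{\top}Hv$. The terms $u_iv_j$ have total weight $\sqrt N/4$, so sampling one term shrinks $f-\frac12$ by a factor of order $\sqrt N$. However,
$$2N\pm2u^{\top}Hv=\sum_i(u\pm Hv)_i^2+\sum_i(1-u_i^2)+\sum_i(1-v_i^2).$$
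Since $1-u_i^2=4x_i(1-x_i)$, Theorem 7 represents $f$ itself with polynomially many states.

**Remark 13 (Approximation).** Certificates matter only for exact representation. Let $f$ have degree at most $d$ and values in $[\varepsilon,1-\varepsilon]$. Then $L=\|f\|$ is polynomial by Lemma 11. Clip the average $Z$ from Lemma 9 to $[0,1]$ and accept with that probability. By Hoeffding's inequality, the error is at most $2L\exp(-m\varepsilon^2/2L^2)$. Thus $\mathrm{poly}(n,1/\varepsilon)$ states always achieve error $2^{-n}$.

### 4.2 Quadratic polynomials

**Theorem 14.** *The following classes have small chains effectively:*

1. *convex quadratic polynomials with values in $[a,b]$, for fixed $0<a<b<1$ with $\frac{b-a}{1-a}<\frac2\pi$;*
2. *centred bilinear polynomials with values in $[\frac12-\rho,\frac12+\rho]$, for fixed $\rho<\frac1{2K_G}$;*
3. *all quadratic polynomials with values in $[0.41,0.59]$.*

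*Proof.* Write $f=\bar u^{\top}A\bar u$, where $\bar u=(1,u_1,\dots,u_n)$ and $A$ is symmetric and indexed from 0. Let $\mathcal Y$ be the set of positive semidefinite matrices with $Y_{00}=1$ and $Y_{ii}\le1$.

These constraints are strictly feasible. By semidefinite duality, if $\langle B,Y\rangle\ge0$ on $\mathcal Y$, then $\bar u^{\top}B\bar u$ is a sum of squares of affine functions plus a non-negative combination of the $1-u_i^2$. That is a degree-2 certificate. By Theorem 7, it suffices to bound $\langle A,Y\rangle$ away from 0 and 1 by a constant, for all $Y\in\mathcal Y$.

(1) Let $\mu$ be column 0 of $Y$. Its entries lie in $[-1,1]$. The matrix $Y-\mu\mu^{\top}$ is positive semidefinite and vanishes in row and column 0. By convexity of $f$,
$$\langle A,Y\rangle\ge\mu^{\top}A\mu\ge a.\tag{1}$$

For the upper bound we follow Nesterov [22]. Since $A_{ii}\ge0$ for $i\ge1$, we may raise the diagonal of $Y$ to 1. Draw a centred Gaussian vector $\xi$ with covariance $Y$, and set $u_i=\operatorname{sign}(\xi_0\xi_i)$. Then $\mathbb E[\bar u\bar u^{\top}]=\frac2\pi\arcsin[Y]$, where arcsine is applied entrywise.

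The Taylor coefficients of arcsine are non-negative. By the Schur product theorem, $\arcsin[Y]=Y+(\frac\pi2-1)Y'$ for some $Y'\in\mathcal Y$. Applying (1) to $Y'$ gives
$$b\ge\mathbb E[f]\ge\tfrac2\pi\big(\langle A,Y\rangle+(\tfrac\pi2-1)a\big).$$
Hence $\langle A,Y\rangle\le a+\frac\pi2(b-a)<1$.

(2) Each $Y\in\mathcal Y$ is a Gram matrix of vectors of length at most 1. Grothendieck's inequality gives $|\langle A,Y\rangle-\frac12|\le K_G\rho<\frac12$.

(3) Write $f-\frac12=\bar u^{\top}B\bar u$ with $B$ symmetric. Take sign vectors $s,t$ with $s_0=t_0=1$, and put $p=(s+t)/2$. Then
$$s^{\top}Bt=2p^{\top}Bp-\tfrac12\big(s^{\top}Bs+t^{\top}Bt\big),$$
so $|s^{\top}Bt|\le3\cdot0.09$. Negating $s$ or $t$ extends this bound to all sign vectors. Grothendieck's inequality gives $|\langle B,Y\rangle|\le0.27K_G<0.49$. ∎

## 5 The limits of small pMCs

The main result of this section is the following.

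**Theorem 15.** *Fix rationals $0<a<b<1$ and $\rho<\frac12$. Unless the polynomial hierarchy collapses, the following classes do not have small chains:*

1. *convex quadratic polynomials with values in $[a,b]$, if $\frac{b-a}{1-a}>\frac2\pi$;*
2. *multilinear polynomials of degree at most 3 with values in $[a,b]$;*
3. *centred bilinear polynomials with values in $[\frac12-\rho,\frac12+\rho]$, if $\rho>\frac1{2K_G}$ and the Unique Games Conjecture holds.*

A chain representing $f$ proves that $f\le1$, because $f$ is a probability. To check this proof efficiently, we must handle cycles and real constants, which may be arbitrarily small.

**Weighted graphs.** A *weighted graph* has inner vertices, two sinks $\top$ and $\bot$, and a start vertex. Edges carry a literal or a positive real constant. Parallel edges are allowed and self-loops are not. Every inner vertex must have a path to a sink.

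At $x\in(0,1)^n$, consider the walk that selects edges with probability proportional to their labels. The *value* $g(x)\in[0,1]$ is its probability of reaching $\top$. Every pMC yields a weighted graph whose value is its solution function. Merge the targets into $\top$, merge the states that cannot reach a target into $\bot$, and delete self-loops.

A *forest* selects one outgoing edge at every inner vertex without forming a cycle. Its weight is the product of the selected labels. The Markov chain tree theorem [9, Ch. 6, §3] states that
$$g=N/D,\tag{2}$$
where $D$ is the total weight of all forests, and $N$ is the weight of those in which the start vertex leads to $\top$.

A *floating-point number* is $\mu2^e$, with a dyadic $\mu\in[1,2)$ and an integer $e$, both written in binary. The next lemma is proved in Appendix A.2.

**Lemma 16.** *Consider weighted graphs with at most $S$ inner vertices and out-degree at most $S$, and let $\ell\ge1$.*

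1. *The constants can be replaced by floating-point numbers of $\mathrm{poly}(S,\ell)$ bits, changing the value by at most $2^{-\ell}$ on $[\frac14,\frac34]^n$.*
2. *With floating-point constants, the value at a rational point can be computed up to $2^{-\ell}$ in time polynomial in $\ell$ and the input length.*

**Lemma 17.** *There is a randomised polynomial-time verifier that receives a polynomial $f$ of degree at most $d$, integers $S,k\ge2$ in unary, and a witness of polynomial length, and behaves as follows.*

- *If a simple pMC with at most $S$ states represents $f$, some witness is always accepted.*
- *If $f(z)\ge1+\frac1k$ for some $z\in[\frac1k,1-\frac1k]^n$, every witness is rejected with probability at least $\frac23$.*

*Proof.* Put $r=S+d$, and let $q$ be the least power of two with $q\ge3nr$. Define
$$G=\Big\{\tfrac14+\tfrac j{2q}:0\le j<q\Big\},\qquad\kappa=\frac1{(r+1)(2q)^r},\qquad\beta=\kappa^nk^{-S-1}.$$
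The witness is a weighted graph as in Lemma 16, with floating-point constants and value $g$. The verifier draws $x\in G^n$ uniformly and computes $g(x)$ up to $\beta/4$. It accepts if the result is within $\beta/2$ of $f(x)$. Since $\log(1/\beta)$ is polynomial, Lemma 16 gives the time bound and the first item.

For the second item, let $E=N-fD$ with $N,D$ as in (2). This polynomial has degree at most $r$. Since $g(z)\le1$, we have $|E(z)|\ge D(z)/k$.

Let $p$ be a univariate polynomial of degree at most $r$, and let $y\in[0,1]$. Lagrange interpolation at any $r+1$ points of $G$ bounds $|p(y)|$ by $\kappa^{-1}$ times the largest absolute value at those points. So at most $r$ points of $G$ satisfy $|p|<\kappa|p(y)|$.

Now replace the coordinates of $z$ by those of $x$, one at a time. With probability at least $1-nr/q\ge\frac23$, we obtain $|E(x)|\ge\kappa^n|E(z)|$. A forest contains at most $S$ literals, so $D(z)\ge k^{-S}D(x)$. Therefore
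$$|g(x)-f(x)|=|E(x)|/D(x)\ge\beta,$$
and the verifier rejects. ∎

**Hardness of approximation.** For every $\gamma>0$ there are polynomial-time reductions from SAT with the following outputs. All maxima range over sign vectors.

- **(H1)** [3] A rational positive semidefinite matrix $A$. The value $\max u^{\top}Au$ is at least 1 if the formula is satisfiable, and at most $\frac2\pi+\gamma$ otherwise.
- **(H2)** [15] A system of linear equations modulo 2, each with three variables. The largest satisfiable fraction is at least $1-\gamma$ if the formula is satisfiable, and at most $\frac12+\gamma$ otherwise.
- **(H3)** [24], assuming the Unique Games Conjecture. A rational matrix $A$. The value $\max u^{\top}Av$ is at least 1 if the formula is satisfiable, and at most $\frac1{K_G}+\gamma$ otherwise.

*Proof of Theorem 15.* In each case, we map a formula to a polynomial $f$. If the formula is unsatisfiable, $f$ belongs to the class. If it is satisfiable, $f$ exceeds 1 by a constant at a vertex of the cube.

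(1) Choose rationals $t>1-a$ and $\gamma>0$ with $t(\frac2\pi+\gamma)\le b-a$. Take $f=a+t\,u^{\top}Au$ from (H1). It is convex and at least $a$, and it attains its maximum at a vertex.

(2) Apply (H2) with $\gamma=(b-a)/8$. Encode each equation as a signed multilinear monomial in the $u_i$ that equals 1 when the equation holds and $-1$ otherwise. Let $C$ be their average, and put $f=\frac{a+b}2+2C$.

In the satisfiable case, $f\ge2(1-2\gamma)\ge\frac32$ at some vertex. In the unsatisfiable case, $C\le2\gamma$ at all vertices. As $C$ is odd in $u$ and multilinear, $|C|\le2\gamma$ on the whole cube.

(3) Choose rationals $t>\frac12$ and $\gamma>0$ with $t(\frac1{K_G}+\gamma)\le\rho$. Take $f=\frac12+t\,u^{\top}Av$ from (H3), with $u$ and $v$ on disjoint sets of parameters.

In the satisfiable case, scale the maximising sign vector by $1-\frac2k$. This gives a point $z\in[\frac1k,1-\frac1k]^n$. It multiplies the forms in (1) and (3) by $(1-\frac2k)^2$, and changes $C$ by at most $6/k$. Thus $f(z)\ge1+\frac1k$ for a large enough constant $k$.

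If the class has small chains, Lemma 17 with $S=\mathrm{poly}(|f|)$ is a Merlin–Arthur protocol for unsatisfiability. Then $\mathrm{coNP}\subseteq\mathrm{MA}\subseteq\mathrm{AM}$, which collapses the polynomial hierarchy [2]. ∎

## 6 Relation to propositional proofs

A *Frege system* is a sound and implicationally complete propositional calculus with finitely many axiom schemes and rules. All such systems are polynomially equivalent, and proofs can be made tree-like at polynomial cost [5, 19]. We fix one whose only rule is modus ponens. Proving superpolynomial lower bounds on Frege proofs is a long-standing open problem.

**Theorem 18.** *Let $f$ have degree at most $d$ and values in $[\varepsilon,1-\varepsilon]$. There are two tautologies of size $\mathrm{poly}(n,1/\varepsilon)$ with the following property. If both have Frege proofs of size at most $s$, then $f$ is represented by an acyclic simple pMC with $\mathrm{poly}(s,n,1/\varepsilon)$ states.*

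**Corollary 19.** *If some class of polynomials of bounded degree with values in a fixed interval $[a,b]\subset(0,1)$ does not have small chains, then some family of tautologies requires Frege proofs of superpolynomial size.*

A propositional proof assumes that a variable has the same value whenever it is read. A small chain cannot store $n$ outcomes, and two flips of one coin may differ. We measure this defect by
$$V=\sum_{i=1}^nx_i(1-x_i).$$
The key step is that any polynomial multiple of $V$ can be traded for a small constant.

**Lemma 20.** *Let $h$ be multilinear of degree at most $d$, and let $K$ and $1/\eta$ be positive integers. If $h+KV\succeq0$ at cost $s$, then $h+\eta\succeq0$ at cost $\mathrm{poly}(s,n,K,1/\eta)$.*

*Proof.* Put $\gamma=\eta/(2Kn)$, and let $m$ be the least power of two with $m\ge1/\gamma^2$. In particular, $m\ge n$. Draw $d$-wise independent uniform thresholds $\theta_1,\dots,\theta_n\in\{1,\dots,m\}$ by evaluating a random polynomial of degree below $d$ over $\mathbb F_m$. There are only $m^d$ outcomes, so the chain can store its choice.

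Run the given estimator, simulating each flip of $x_i$ by $m$ flips and reporting heads if at least $\theta_i$ of them are heads. Given the thresholds, the simulated flips are independent, with bias
$$y_i=\Pr[\mathrm{Bin}(m,x_i)\ge\theta_i].$$
Averaging over $\theta_i$ gives $\mathbb E[y_i]=x_i$. By multilinearity and $d$-wise independence, $\mathbb E[h(y)]=h(x)$ exactly. Hence
$$h+K\sum_iW_i\succeq0,\qquad\text{where }W_i=\mathbb E[y_i(1-y_i)].$$

Let $k,k'$ be independent $\mathrm{Bin}(m,x_i)$ variables, and put $t=(k-k')/m$. Then
$$W_i=\Pr[k'<\theta_i\le k]=\mathbb E[\max(t,0)],\qquad\mathbb E[t^2]=\frac{2x_i(1-x_i)}m.$$
A chain with two counters can output $\gamma+t^2/(4\gamma)-\max(t,0)$, which is never negative. Therefore
$$2\gamma\;\succeq\;\gamma+\frac{x_i(1-x_i)}{2\gamma m}\;\succeq\;W_i,$$
where the first step uses $1/(2\gamma m)\le\gamma$. Adding these inequalities, multiplied by $K$, gives $h+2\gamma Kn\succeq0$. ∎

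**Example 21.** Take equations $\chi_j=1$, where each $\chi_j$ is a signed product of three distinct $u_i$. Suppose every variable occurs twice and the signs multiply to $-1$. Let $h=\sum_j\frac{1-\chi_j}2-1$.

Test each equation with fresh flips, and let $M$ count the violations. The output $M-1+[M\text{ is even}]$ is non-negative, so $h+\frac12(1-\prod_iu_i^2)\succeq0$. Moreover,
$$4V-\Big(1-\prod_iu_i^2\Big)=\sum_i(1-u_i^2)\Big(1-\prod_{l<i}u_l^2\Big)\succeq0,$$
because the last factor is twice the probability of an odd parity. Lemma 20 gives $h+\frac12\succeq0$ at polynomial cost. For such systems on expanders, certificates for $h+\frac12$ need degree $\Omega(n)$ [11]. Small estimators thus prove more than constant-degree sums of squares.

**The tautologies.** Let $h$ be multilinear of degree at most $d$ with integer coefficients. Repeating terms, write $h=\sum_{j=1}^Lc_jm_j$ with monomials $m_j$, signs $c_j=\pm1$, and $L=\|h\|$. Read $m_j$ also as the conjunction of its variables.

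Introduce variables $q_{j,a}$ for $0\le j\le L$ and $|a|\le L$, meaning that the first $j$ terms sum to $a$. The *hypotheses* are $q_{0,0}$ and, for $1\le j\le L$ and $|a|<j$,
$$(q_{j-1,a}\wedge m_j)\to q_{j,a+c_j},\qquad(q_{j-1,a}\wedge\neg m_j)\to q_{j,a}.$$
The formula $\tau_h$ says that the conjunction of the hypotheses implies $\bigvee_{a\ge0}q_{L,a}$. It is a tautology if and only if $h\ge0$ on $\{0,1\}^n$. Appendix A.3 proves the following.

**Lemma 22.** *If $\tau_h$ has a Frege proof of size $s$, then $h+KV\succeq0$, where the integer $K$ and the cost are $\mathrm{poly}(s,n)$.*

*Proof of Theorem 18.* Let $g$ be $f$ or $1-f$. By Lemma 10, it suffices to show $g-\varepsilon/2\succeq0$. By Lemma 11, $\|g\|$ is polynomial.

Choose an integer $r\ge\max(d,4d^2\|g\|/\varepsilon)$ of polynomial size, and introduce $r$ copies of each parameter. Replace each power $x_i^k$ by the average of all products of $k$ distinct copies. The result $g^\sharp$ is multilinear, and identifying the copies returns $g$.

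At a Boolean point $z$, let $\bar z_i$ be the fraction of copies of $x_i$ that equal 1. Comparing sampling with and without replacement gives
$$|g^\sharp(z)-g(\bar z)|\le d^2\|g\|/r\le\varepsilon/4.$$
Thus $g^\sharp\ge3\varepsilon/4$ at all Boolean points.

Let $t$ be the number of terms of $g^\sharp$, counting the constant term, and put $M=8(t+1)/\varepsilon$. Rounding coefficients, write
$$M\big(g^\sharp-\tfrac{5\varepsilon}8\big)=h+e,$$
where $h$ has integer coefficients and $\|e\|\le t$. At Boolean points, $h\ge M\varepsilon/8-t>0$. So $\tau_h$ is a tautology of polynomial size.

Lemmas 22 and 20 give $h+1\succeq0$. With Lemma 9(1),
$$M\big(g^\sharp-\tfrac\varepsilon2\big)=(h+1)+(t+e)\succeq0.$$
Divide by $M$ and identify the copies. ∎

## 7 Conclusions

We have studied when a polynomial of constant degree, bounded away from 0 and 1, is the solution function of a small simple pMC. Constant-degree sum-of-squares proofs and short Frege proofs of these bounds both suffice. Unless the polynomial hierarchy collapses, the bounds alone do not. Under that assumption the question of [27] has a negative answer, and for convex quadratic polynomials we have determined exactly where it changes.

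We have not obtained an unconditional superpolynomial lower bound for these polynomials. By Corollary 19, one would also be a lower bound for Frege proofs. Two smaller questions remain open: the exact threshold for arbitrary quadratic polynomials, and whether cycles can save more than a polynomial factor in this setting.

## A Full proofs

### A.1 Proof of Lemma 11

After normalisation, $w\,dx$ is a product probability measure. Its factors, and the normalising constant, come from finite lists that depend only on $d$.

Take the products of the corresponding univariate orthonormal polynomials that have total degree at most $d$. They form an orthonormal basis with at most $(n+1)^d$ elements. Each has at most $d$ non-constant factors, so its norm $\|\cdot\|$ is $O(1)$. Expand $p$ in this basis and apply the Cauchy–Schwarz inequality. ∎

### A.2 Proof of Lemma 16

(1) We first compress the exponents, in the spirit of Frank and Tardos [14]. Write the at most $S^2$ constants as $\mu_i2^{e_i}$, with real $\mu_i\in[1,2)$ and integers $e_i$. For a positive integer $B$, impose the following conditions on an integer vector $e'$, for every vector $c$ with entries in $\{-1,0,1\}$:
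$$c\cdot e'=c\cdot e\ \text{ if }|c\cdot e|\le B,\qquad c\cdot e'\ge B+1\ \text{ if }c\cdot e>B.$$
This system has the solution $e$, and each constraint has encoding length $O(S^2+\log B)$. A feasible integer system has a solution whose length is polynomial in the dimension and the length of a single constraint [26, Cor. 17.1b]. Take such a solution $e'$.

Let $F_0$ be a forest whose sum of exponents $e_i$ is largest. Call a forest *heavy* if its sum is within $B$ of that of $F_0$. For both $e$ and $e'$, divide all forest weights by 2 raised to the exponent sum of $F_0$. On $[\frac14,\frac34]^n$ the following then holds:

- heavy forests have the same weight under $e$ and $e'$;
- $F_0$ has weight at least $4^{-S}$;
- each of the at most $S^S$ forests that are not heavy has weight at most $2^{S-B}$.

By (2), both values are within $(8S)^S2^{-B}$ of the ratio taken over heavy forests only.

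Finally, truncate each $\mu_i$ to $B$ fractional bits. This multiplies each forest weight by a factor in $[1-S2^{-B},1]$, and so changes the value by $O(S2^{-B})$. Choosing $B=O(\ell+S\log S)$ proves the claim.

(2) We use subtraction-free state elimination [10]. Let $w(s,t)$ be the total label from $s$ to $t$ at the given point. To eliminate an inner vertex $v$, add
$$\frac{w(s,v)\,w(v,t)}{\sum_{t'}w(v,t')}$$
to each $w(s,t)$ and discard self-loops. This preserves the value. Once only the start vertex and the sinks remain, the value is read off as a ratio.

The computation uses $O(S^3)$ additions, multiplications and divisions of positive numbers. In each operation, the largest logarithmic error at most doubles, apart from one rounding. The largest exponent in absolute value also at most doubles, up to an additive constant. Mantissas of $O(S^3+\ell)$ bits and exponents of polynomially many bits therefore suffice. ∎

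### A.3 Proof of Lemma 22

Every inequality below has polynomial cost, and we add polynomially many of them with polynomially bounded multipliers.

**Two runs of one program.** Let $b$ be the solution function of an acyclic pMC with $S$ states and no constant states. We claim that
$$SV\succeq b(1-b).\tag{3}$$
For a coin state $v$ with parameter $x_{i(v)}$, let $r_v$ be the probability that two independent runs reach $v$ along the same path. Let $\delta_v$ be the probability that, of two independent runs from the two successors of $v$, exactly one accepts. Decomposing by the first state where two runs separate gives
$$2b(1-b)=\sum_v2x_{i(v)}(1-x_{i(v)})\,r_v\delta_v .$$
If $n_i$ is the number of states that flip $x_i$, it follows that
$$SV-b(1-b)=\sum_vx_{i(v)}(1-x_{i(v)})(1-r_v\delta_v)+\sum_i(S-n_i)\,x_i(1-x_i).$$
Each $r_v\delta_v$ is the solution function of an acyclic pMC with $O(S)$ states. This proves (3).

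**Evaluating formulas.** Let $Z_j$ be the sum of the first $j$ terms of $h$, each evaluated with fresh flips. To sample $q_{j,a}$, generate $Z_j$ and test whether it equals $a$. To sample $x_i$, flip its coin. Any other variable occurring in the proof is set to false.

Let $[\varphi]$ be the probability that a formula $\varphi$ is true when every occurrence of a variable is sampled afresh. For formulas in the proof, this is the solution function of a polynomial-size acyclic pMC without constant states. Hence (3) applies to it.

**The proof.** Make the Frege proof tree-like. For an application of modus ponens,
$$1-[\psi]=(1-[\varphi])+(1-[\varphi\to\psi])-(1-[\varphi])[\psi].$$
Summing over the tree gives $\sum_\alpha(1-[\alpha])\succeq1-[\tau_h]$, where $\alpha$ ranges over the axiom instances at the leaves.

An instance $\alpha$ substitutes formulas $\varphi_i$ into a fixed tautology. It can evaluate to false only if two occurrences of some $\varphi_i$ receive different values. Sample and store these constantly many values. Output the number of disagreeing pairs, minus 1 if $\alpha$ is false. This output is non-negative, so for a constant $c$,
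$$c\sum_i[\varphi_i](1-[\varphi_i])\succeq1-[\alpha].$$
With (3), we obtain a polynomially bounded $K_1$ such that
$$K_1V\succeq1-[\tau_h].\tag{4}$$

**The hypotheses.** We have $[q_{0,0}]=1$. Every other hypothesis $H$ has the form $\varphi\to q_{j,a}$. Put $b=[q_{j,a}]$. Then
$$b=[q_{j-1,a-c_j}]\,m_j+[q_{j-1,a}](1-m_j),$$
and $[\varphi]$ is one of these two summands. Hence $b(1-b)\succeq[\varphi](1-b)=1-[H]$. By (3), there is a polynomially bounded $K_2$ such that
$$K_2V\succeq\sum_H(1-[H]).\tag{5}$$

**The conclusion.** By definition,
$$1-[\tau_h]=\prod_H[H]\cdot\prod_{a\ge0}\big(1-[q_{L,a}]\big).$$
For solution functions $e_i$ of small acyclic pMCs,
$$\prod_i(1-e_i)-\Big(1-\sum_ie_i\Big)=\sum_ie_i\Big(1-\prod_{l<i}(1-e_l)\Big)\succeq0 .$$
Therefore $1-[\tau_h]\succeq\Pr[Z_L<0]-\sum_H(1-[H])$. Together with (4) and (5), this gives
$$(K_1+K_2)V\succeq\Pr[Z_L<0].$$

Finally, generate $Z_L$ and output it, adding $L$ if it is negative. This shows $h+L\Pr[Z_L<0]\succeq0$. The lemma follows with $K=L(K_1+K_2)$. ∎
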